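# A Necessary and Sufficient Condition for Lipschitz-Free Convergence of Random Block-Coordinate Douglas-Rachford Splitting with Stored Primal Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to constants, the relaxation threshold of the random Douglas-Rachford method of Briceño-Arias, Chierchia, Chouzenoux, and Pesquet, whose dual updates read stored copies of the primal blocks. We assume i.i.d. sampling, a constant relaxation, and exact proximal steps. We prove that a problem-independent interval of convergent relaxations exists if and only if the mean age of the copy of block $b$ read by loss $\ell$ has the form $\alpha_\ell+\alpha'_b$. The threshold is then $\min\{1,p_{\min}/q_{\max}\}$ up to absolute constants, where $p_b$ and $q_\ell$ are the primal and dual activation probabilities. For any other fixed sampling law, it is of exact order $\kappa^{-1/2}$, where $\kappa\ge1$ bounds the scaled Lipschitz constants of the gradients of the losses. Our counterexamples are finite-dimensional convex quadratic problems on which the iterates are almost surely unbounded.

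## 1 Introduction

Many learning tasks amount to minimizing a block-separable regularizer plus a sum of losses composed with linear operators. Douglas-Rachford splitting [3] is attractive in this setting because its convergence does not depend on Lipschitz constants. Its random block-coordinate version [2] keeps this property for every relaxation $\mu\in\,]0,2[$. The price is a linear system at each iteration.

Briceño-Arias, Chierchia, Chouzenoux, and Pesquet [1] made this system block diagonal. Their Algorithm 1 solves only the active blocks and stores the results. Their Proposition 1 asserts almost sure convergence for all relaxations in $]0,2[$, with no Lipschitz restriction on the step sizes. However, its proof treats an iteration in which the dual step sees the current solution of *every* block of the system, whereas the algorithm reads the stored values $w_b^{[i]}$. Changing this index to $i+1$ removes the discrepancy for the active blocks only. The question is therefore how much of the guarantee survives when the inactive blocks are not recomputed.

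Existing results on outdated information do not answer it. ARock [4] allows delays for any nonexpansive operator, but the delayed vector must be independent of the block being updated. Here, primal steps read current values and dual steps read old ones. Block-dependent delays have been handled for smooth descent methods [5]. For some delayed ADMM and primal-dual schemes, convergence is known under smoothness or strong convexity assumptions [6, 7]. Projective splitting [8] tolerates bounded delays, but it is a different method, based on separating half-spaces. Other modifications of splitting methods are known to diverge [9], or have been analyzed with vanishing steps or quasi-strong monotonicity [10].

We show that the answer depends on the matrix of mean ages of the stored values. If this matrix is a sum of a row term and a column term, all relaxations below a constant times $\min\{1,p_{\min}/q_{\max}\}$ work on all problems, and this order cannot be improved. Otherwise, the Lipschitz constant reappears through a square-root law. Two consequences stand out. Firstly, [1, Proposition 1] is false for the algorithm as printed, and it remains false after the change of index. Secondly, more recent information can be harmful. The printed algorithm always has a problem-independent interval of convergent relaxations, while for some correlated samplings the variant reading $w_b^{[i+1]}$ has none.

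The proofs borrow several ideas. Our Lyapunov function corrects the weighted distance of [2] by local versions of the Douglas-Rachford envelope [11]. The divergence proofs use subharmonicity of Lyapunov exponents, following Herman [12], and a small-noise expansion in the manner of Pastur and Figotin [13].

Section 2 presents the algorithm, the main theorem, and the convergence proof. Section 3 constructs the divergent examples, and Section 4 concludes.

**Notation.** We use the convex analysis notation of [1, 14]. If $x$ is the value of a quantity at iteration $i$, then $x^+$ is its next value and $\Delta x=x^+-x$. Expectation given the past is denoted by $\mathsf E_i$, and $\mathsf Dx=\mathsf E_i\Delta x$. The imaginary unit is $\mathrm j$.

## 2 Optimization method

Let $\mathcal H_1,\dots,\mathcal H_B,\mathcal G_1,\dots,\mathcal G_L$ be separable real Hilbert spaces.

**Problem 1.** Let $f_b\in\Gamma_0(\mathcal H_b)$, let $h_\ell\colon\mathcal G_\ell\to\mathbb R$ be convex with a $\beta_\ell$-Lipschitz gradient, where $\beta_\ell>0$, and let $A_{\ell,b}\colon\mathcal H_b\to\mathcal G_\ell$ be linear and bounded. Assuming that a solution exists,
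$$\operatorname*{minimize}_{w}\quad\sum_{b=1}^Bf_b(w_b)+\sum_{\ell=1}^Lh_\ell\Big(\sum_{b=1}^BA_{\ell,b}w_b\Big).$$

As in [1], parameters $\tau_b>0$, $\gamma_\ell>0$, $\rho_\ell\ge0$ are *admissible* if $B\beta_\ell\rho_\ell\le1$ and $\gamma_\ell\rho_\ell<1$. On $\mathcal G_\ell^B$, define $H_\ell(x)=h_\ell(\sum_bx_b)$ and the convex function $\varphi_\ell=H_\ell^*-\rho_\ell\|\cdot\|^2/2$. Set $\mathbf A_\ell w=(A_{\ell,b}w_b)_{1\le b\le B}$. For $t_b\in\mathcal H_b$ and $s_\ell\in\mathcal G_\ell^B$, the solution of the $b$-th linear system is
$$\bar w_b(t,s)=\Big(\mathrm{Id}+\tau_b\sum_\ell\frac{\gamma_\ell A_{\ell,b}^*A_{\ell,b}}{1+\gamma_\ell\rho_\ell}\Big)^{-1}\Big(t_b-\tau_b\sum_\ell\frac{A_{\ell,b}^*s_{\ell,b}}{1+\gamma_\ell\rho_\ell}\Big).\tag{1}$$

Each iteration draws binary variables $\varepsilon_b$, $\varepsilon_{B+\ell}$, and $\chi_{\ell,b}\le\varepsilon_b$. The first two families select the active blocks and losses. The third indicates whether loss $\ell$ sees a value of block $b$ computed during the current iteration. These variables have an arbitrary joint law, called the *sampling law*, and the draws are i.i.d. across iterations. We assume that
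$$p_b=\mathsf P[\varepsilon_b=1]>0\quad\text{and}\quad q_\ell=\mathsf P[\varepsilon_{B+\ell}=1]>0.$$

**Algorithm 1.** Fix $\mu\in\,]0,2[$ and a deterministic initial state $(t^{[0]},s^{[0]},w^{[0]})$. For $i=0,1,\dots$
$$\left\lfloor\begin{aligned}
&\text{for every $b$ such that }\varepsilon_b^{[i]}=1\\
&\quad w_b^{[i+1]}=\bar w_b(t^{[i]},s^{[i]})\\
&\quad t_b^{[i+1]}=t_b^{[i]}+\mu\big(\operatorname{prox}_{\tau_bf_b}(2w_b^{[i+1]}-t_b^{[i]})-w_b^{[i+1]}\big)\\
&\text{for every $\ell$ such that }\varepsilon_{B+\ell}^{[i]}=1\\
&\quad v_\ell=\frac{s_\ell^{[i]}+\gamma_\ell\big(A_{\ell,b}\,w_b^{[i+\chi^{[i]}_{\ell,b}]}\big)_{1\le b\le B}}{1+\gamma_\ell\rho_\ell}\\
&\quad s_\ell^{[i+1]}=s_\ell^{[i]}+\mu\big(\operatorname{prox}_{\gamma_\ell\varphi_\ell}(2v_\ell-s_\ell^{[i]})-v_\ell\big).
\end{aligned}\right.$$
Inactive variables keep their values.

In the long run, $w_b^{[i]}$ was computed $1/p_b$ iterations earlier on average. The *mean age* of the copy read by loss $\ell$ is thus
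$$\lambda_{\ell,b}=\frac{\mathsf P[\chi_{\ell,b}=0\mid\varepsilon_{B+\ell}=1]}{p_b}\in[0,1/p_b].\tag{2}$$
Let us define
$$\theta=\max\Big\{1,\frac{q_{\max}}{p_{\min}}\Big\},\qquad\delta=\max_{\ell,\ell',b,b'}\min\{p_b,p_{b'}\}\,\big|\lambda_{\ell,b}-\lambda_{\ell,b'}-\lambda_{\ell',b}+\lambda_{\ell',b'}\big|\in[0,2].$$
We say that the ages are *additive* if $\delta=0$, that is, if $\lambda_{\ell,b}=\alpha_\ell+\alpha'_b$ for some real numbers $\alpha_\ell,\alpha'_b$.

For $\kappa\in[1,+\infty]$, let $\mu^*(\kappa)$ be the largest $\bar\mu\in[0,2]$ with the following property. For every $\mu\in\,]0,\bar\mu[$, every instance of Problem 1, all admissible parameters with $\max_\ell B\beta_\ell/\gamma_\ell\le\kappa$, and every initial state, $(w^{[i]})_{i\in\mathbb N}$ almost surely converges weakly to a solution.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for every $B$, $L$, and sampling law.*

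1. *If the ages are additive, then $c/\theta\le\mu^*(+\infty)\le28/\theta$.*
2. *Otherwise, $\mu^*(+\infty)=0$. Moreover, there is a constant $C_0$, depending only on the sampling law, such that*
$$(\forall\kappa\in[1,+\infty[)\qquad\frac{c}{3\theta\sqrt\kappa}\le\mu^*(\kappa)\le\frac{C_0}{\sqrt\kappa}.$$

**Remark 1.**

1. The choice $\chi_{\ell,b}=0$ gives [1, Algorithm 1] with zero errors, by the formula for $\operatorname{prox}_{\gamma_\ell\varphi_\ell}$ derived there. The ages $1/p_b$ are additive. For instance, if each iteration activates all losses and one uniformly drawn primal block, the threshold is of order $1/B$.
2. The choice $\chi_{\ell,b}=\varepsilon_b$ gives the variant reading $w_b^{[i+1]}$. Its ages are additive if the primal activations are independent of the dual ones. In contrast, take $B=L=2$ and activate block $k$ together with loss $k$, where $k$ is uniform on $\{1,2\}$. Then $\lambda_{1,1}=\lambda_{2,2}=0$ and $\lambda_{1,2}=\lambda_{2,1}=2$, so $\mu^*(+\infty)=0$.
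3. If $\chi_{\ell,b}=\varepsilon_b=1$ always, no value is outdated. The proof in [1] then applies, and $\mu^*(+\infty)=2$.

The next result is the positive part of Theorem 1.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. Let the parameters be admissible, let $\kappa\in[1,+\infty[$ satisfy $\max_\ell B\beta_\ell/\gamma_\ell\le\kappa$, and suppose that*
$$\mu\theta\,(1+\delta\sqrt\kappa)\le c.\tag{3}$$
*Then $(w^{[i]})_{i\in\mathbb N}$ almost surely converges weakly to a solution of Problem 1.*

*Proof.* In this proof, $C$ and $O(\cdot)$ involve only absolute constants. We may assume that $\mu\theta\le1$.

*Step 1: normalization.* Divide $t_b,w_b$ by $\sqrt{\tau_b}$ and $s_\ell,v_\ell$ by $\sqrt{\gamma_\ell}$. The new variables follow Algorithm 1 with unit step sizes and data $f_b(\sqrt{\tau_b}\,\cdot)$, $h_\ell(\cdot/\sqrt{\gamma_\ell})$, $\sqrt{\tau_b\gamma_\ell}A_{\ell,b}$, and $\gamma_\ell\rho_\ell$. We may therefore assume that $\tau_b=\gamma_\ell=1$, $\rho_\ell<1$, and $\kappa_\ell:=B\beta_\ell\le\kappa$.

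Write $\bar w=\bar w(t,s)$, and set
$$\bar v_\ell=\frac{s_\ell+\mathbf A_\ell\bar w}{1+\rho_\ell},\qquad\|x\|_b^2=\|x\|^2+\sum_\ell\frac{\|A_{\ell,b}x\|^2}{1+\rho_\ell}.$$
Equation (1) and the Cauchy-Schwarz inequality give
$$t_b-\bar w_b=\sum_\ell A_{\ell,b}^*\bar v_{\ell,b},\qquad\|\bar w_b\|_b^2\le\|t_b\|^2+\sum_\ell\|s_{\ell,b}\|^2.\tag{4}$$
With $J_b=\operatorname{prox}_{f_b}$ and $K_\ell=\operatorname{prox}_{\varphi_\ell}$, define the residuals
$$d_b=J_b(2\bar w_b-t_b)-\bar w_b,\qquad g_\ell=K_\ell(2\bar v_\ell-s_\ell)-\bar v_\ell.$$
The map $T\colon(t,s)\mapsto(t+d,s+g)$ is the Douglas-Rachford operator constructed in [1], so it is firmly nonexpansive. A point is fixed by $T$ exactly when $\bar w$ solves Problem 1 and $\bar v_\ell=\nabla H_\ell(\mathbf A_\ell\bar w)$ for all $\ell$. Every solution arises in this way. We then call $(t,s,\bar w)$ an *equilibrium*.

Fix an equilibrium and translate it to the origin. The linear relations above are unchanged. The translated maps $J_b$ and $K_\ell$ are firmly nonexpansive and vanish at $0$. They are the gradients of convex functions $\phi_b$ and $\psi_\ell$ lying between $0$ and $\|\cdot\|^2/2$. Since $H_\ell^*$ is $\kappa_\ell^{-1}$-strongly convex, we also have
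$$\langle K_\ell y\mid y-K_\ell y\rangle\ge(\kappa_\ell^{-1}-\rho_\ell)\|K_\ell y\|^2.\tag{5}$$

Finally, set $e_b=w_b-\bar w_b$, $n_\ell=\|\mathbf A_\ell e\|$, and
$$D^2=\sum_b\|d_b\|^2+\sum_\ell\|g_\ell\|^2,\qquad N^2=\sum_b\|e_b\|_b^2.$$
Note that $\sum_\ell n_\ell^2\le2N^2$. An active loss uses
$$v_\ell=\bar v_\ell+\frac{x_\ell}{1+\rho_\ell},\qquad\text{where}\quad x_\ell=\big((1-\chi_{\ell,b})A_{\ell,b}e_b\big)_b,$$
and it moves by $\mu\hat g_\ell$, where $\hat g_\ell=K_\ell(2v_\ell-s_\ell)-v_\ell$. Since $2K_\ell-\mathrm{Id}$ is nonexpansive,
$$\|\hat g_\ell-g_\ell\|\le\|v_\ell-\bar v_\ell\|\le\|x_\ell\|\le n_\ell.\tag{6}$$

*Step 2: the weighted distance.* Let
$$V_0=\sum_b\frac{\|t_b\|^2}{2p_b}+\sum_\ell\frac{\|s_\ell\|^2}{2q_\ell}.$$
Firm nonexpansiveness gives $\langle\bar w_b+d_b\mid\bar w_b-t_b-d_b\rangle\ge0$. By (4), it follows that
$$\sum_b\langle t_b\mid d_b\rangle\le-\sum_b\|d_b\|^2-\sum_\ell\langle\bar v_\ell\mid\mathbf A_\ell\bar w\rangle.\tag{7}$$
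Likewise, (5) gives
$$\langle s_\ell\mid\hat g_\ell\rangle\le\langle v_\ell\mid\mathbf A_\ell\bar w+x_\ell\rangle-\|\hat g_\ell\|^2-\rho_\ell\|v_\ell\|^2-(\kappa_\ell^{-1}-\rho_\ell)\|v_\ell+\hat g_\ell\|^2.$$
The numbers $\rho_\ell$ and $\kappa_\ell^{-1}-\rho_\ell$ are nonnegative, and one of them is at least $1/(2\kappa)$. Hence the last three terms sum to at most $-\|\hat g_\ell\|^2/2-\|v_\ell\|^2/(4\kappa)$. Using (6), we obtain
$$\langle s_\ell\mid\hat g_\ell\rangle\le\langle\bar v_\ell\mid\mathbf A_\ell\bar w\rangle+\Big\langle\bar v_\ell+\frac{\mathbf A_\ell\bar w}{1+\rho_\ell}\,\Big|\,x_\ell\Big\rangle-\frac{\|g_\ell\|^2}4-\frac{\|\bar v_\ell\|^2}{8\kappa}+2n_\ell^2.\tag{8}$$
By (2), the mean of $x_{\ell,b}$, given the past and $\varepsilon_{B+\ell}=1$, is $\lambda_{\ell,b}p_bA_{\ell,b}e_b$. Therefore (7) and (8) yield
$$\frac{\mathsf DV_0}\mu\le-\frac{D^2}4-\sum_\ell\frac{\|\bar v_\ell\|^2}{8\kappa}+R_1+R_2+CN^2+C\mu D^2,\tag{9}$$
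where
$$R_1=\sum_{\ell,b}\frac{\lambda_{\ell,b}p_b}{1+\rho_\ell}\langle A_{\ell,b}\bar w_b\mid A_{\ell,b}e_b\rangle,\qquad R_2=\sum_{\ell,b}\lambda_{\ell,b}p_b\langle\bar v_{\ell,b}\mid A_{\ell,b}e_b\rangle.$$

*Step 3: cancellation of $R_1$ and $R_2$.* Since $w_b=\bar w_b+e_b$ is replaced by $\bar w_b$ with probability $p_b$,
$$V_1=\sum_{\ell,b}\frac{\lambda_{\ell,b}\|A_{\ell,b}w_b\|^2}{2(1+\rho_\ell)}\qquad\text{satisfies}\qquad\mathsf DV_1\le-R_1.\tag{10}$$
To treat $R_2$, define
$$\Phi_b(t_b,w_b)=\phi_b(2w_b-t_b)+\langle t_b\mid w_b\rangle-\tfrac32\|w_b\|^2,$$
$$\Psi_\ell(s_\ell,X)=\psi_\ell(2u-s_\ell)-\tfrac{1-\rho_\ell}2\|u\|^2,\qquad\text{where}\quad u=\frac{s_\ell+X}{1+\rho_\ell}.$$
Both functions have $C$-Lipschitz gradients. Direct differentiation gives
$$\nabla\Phi_b(t_b,\bar w_b)=(-d_b,\;t_b-\bar w_b+2d_b),\qquad\nabla\Psi_\ell(s_\ell,\mathbf A_\ell\bar w)=\Big(\frac{1-\rho_\ell}{1+\rho_\ell}g_\ell,\;\bar v_\ell+\frac{2g_\ell}{1+\rho_\ell}\Big).$$

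We evaluate these functions at the *stored* values $(t_b,w_b)$ and $(s_\ell,\mathbf A_\ell w)$. This changes the gradients by $O(\|e_b\|)$ and $O(n_\ell)$, respectively. The first pair moves by $\varepsilon_b(\mu d_b,-e_b)$. For the second pair, $\Delta(\mathbf A_\ell w)=-(\varepsilon_bA_{\ell,b}e_b)_b$ has a mean of norm at most $p_{\max}n_\ell$ and a second moment at most $p_{\max}n_\ell^2$. Taylor's formula, (4), and (6) thus give
$$\mathsf D\Phi_b=-p_b\sum_\ell\langle\bar v_{\ell,b}\mid A_{\ell,b}e_b\rangle+p_b\,O\big(\mu\|d_b\|^2+\|e_b\|(\|d_b\|+\|e_b\|)\big),$$
$$\mathsf D\Psi_\ell=-\sum_bp_b\langle\bar v_{\ell,b}\mid A_{\ell,b}e_b\rangle+O\big(\mu q_\ell(\|g_\ell\|+n_\ell)^2+p_{\max}n_\ell(\|g_\ell\|+n_\ell)\big).$$

Choose $b_0$ with $p_{b_0}=p_{\max}$, and set $\alpha_\ell=\lambda_{\ell,b_0}$ and $\alpha'_b=\lambda_{1,b}-\lambda_{1,b_0}$. Then
$$0\le\alpha_\ell\le1/p_{\max},\qquad|\alpha'_b|\le1/p_b,\qquad p_b|\lambda_{\ell,b}-\alpha_\ell-\alpha'_b|\le\delta.\tag{11}$$
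Consequently, $V_2=\sum_b\alpha'_b\Phi_b+\sum_\ell\alpha_\ell\Psi_\ell$ satisfies
$$\mathsf DV_2\le-R_2+\delta\sum_\ell\|\bar v_\ell\|n_\ell+CN(D+N)+C\mu\theta D^2.\tag{12}$$
By Young's inequality, the term containing $\delta$ is at most $\sum_\ell\|\bar v_\ell\|^2/(8\kappa)+4\kappa\delta^2N^2$.

*Step 4: the storage error.* We have $e_b^+=(1-\varepsilon_b)e_b-\Delta\bar w_b$. Hence
$$\mathsf E_i\|e_b^+\|_b^2\le\Big(1-\frac{p_b}2\Big)\|e_b\|_b^2+\frac2{p_b}\big\|\mathsf E_i[(1-\varepsilon_b)\Delta\bar w_b]\big\|_b^2+\mathsf E_i\|\Delta\bar w_b\|_b^2.$$
The map $\bar w_b$ is linear and $(1-\varepsilon_b)\Delta t_b=0$. So (4) and the Cauchy-Schwarz inequality give
$$\big\|\mathsf E_i[(1-\varepsilon_b)\Delta\bar w_b]\big\|_b^2\le\sum_\ell q_\ell\,\mathsf E_i\|\Delta s_{\ell,b}\|^2.$$
Moreover, $\mathsf E_i\|\Delta t_b\|^2=\mu^2p_b\|d_b\|^2$ and $\mathsf E_i\|\Delta s_\ell\|^2\le\mu^2q_\ell(\|g_\ell\|+n_\ell)^2$. Applying (4) to $\Delta\bar w_b$ as well, we find that $V_3=\sum_b\|e_b\|_b^2/p_b$ satisfies
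$$\mathsf DV_3\le-\tfrac12N^2+C\mu^2\theta^2(D^2+N^2).\tag{13}$$

*Step 5: convergence.* Set
$$V=V_0+\mu(V_1+V_2+MV_3),\qquad M=C_1(1+\kappa\delta^2).$$
It follows from (4) and (11) that $|V_2|\le C(\theta V_0+V_3)$. Choose first the absolute constant $C_1$ large, and then $c$ in (3) small. Adding (9), (10), (12), and (13) with the corresponding weights, we obtain
$$V\ge\tfrac12V_0+\mu V_3,\qquad\mathsf DV\le-\tfrac\mu8(D^2+N^2).$$
Thus $V$ is a nonnegative supermartingale. Almost surely, $V$ converges, the state is bounded, and $D$ and $N$ tend to $0$. By the demiclosedness principle [14] applied to $T$, every weak cluster point of the state is an equilibrium.

Denote by $V^z$ the function associated with the equilibrium $z$, written in the untranslated variables. It depends continuously on $z$, uniformly on bounded sets. By separability, there is a single event of probability one on which all the functions $V^z$ converge along the trajectory.

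Changing $z$ modifies each term of $V^z$ by a continuous affine function. If $z$ and $z'$ are two weak cluster points, the affine function $V^z-V^{z'}$ therefore takes the same value at both. This reads $-V^{z'}(z)=V^z(z')$, which forces $z=z'$. ∎

## 3 Divergent examples

Throughout this section, $\tau_b=\gamma_\ell=1$, $\rho_\ell=0$, and all functions are convex quadratic forms on finite-dimensional spaces. Unspecified functions and operators $A_{\ell,b}$ are zero. Blocks and losses coupled to nothing are omitted from the state.

An iteration is then a multiplication by an i.i.d. random matrix taking finitely many values. Let $\Pi_n$ be the product of the first $n$ matrices. By the Furstenberg-Kesten theorem [15], $n^{-1}\log\|\Pi_n\|$ converges almost surely to
$$\Lambda_1=\lim_{n\to\infty}n^{-1}\mathsf E\log\|\Pi_n\|.$$

**Lemma 1.** *If $\Lambda_1>0$, then for Lebesgue almost every initial state, $\limsup_nn^{-1}\log\|w^{[n]}\|>0$ almost surely.*

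*Proof.* For an independent standard Gaussian vector $z$, we have $\mathsf P[\|\Pi_nz\|<n^{-2}\|\Pi_n\|]\le n^{-2}$. By the Borel-Cantelli lemma and Fubini's theorem, the state grows exponentially, almost surely, from almost every initial value. The reflected proximity operators are nonexpansive, so each iteration increases $\|t_b\|$ and $\|s_\ell\|$ by at most a constant times $\|w\|+\|w^+\|$. Hence $w^{[n]}$ cannot be subexponential. ∎

When the conclusion of Lemma 1 holds, we say that the algorithm *diverges almost surely*.

### 3.1 Non-additive ages

Suppose that $\delta>0$. After relabeling,
$$\Omega=\lambda_{1,1}-\lambda_{1,2}-\lambda_{2,1}+\lambda_{2,2}>0.$$
For $\eta>0$, consider the least squares problem in two scalar variables given by
$$f_1=f_2=0,\qquad h_1(x)=h_2(x)=\frac{x^2}{2B\eta^2},\qquad A=(A_{\ell,b})_{\ell,b\le2}=\begin{pmatrix}1+\eta&1\\1&1\end{pmatrix}.\tag{14}$$
Here $B\beta_\ell=\eta^{-2}$ and $\operatorname{prox}_{\varphi_\ell}=(1+\eta^2)^{-1}P$, where $P$ is the orthogonal projector of $\mathbb R^B$ onto the constant vectors.

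**Proposition 2.** *Suppose that $\delta>0$. There are $c_0,\mu_0>0$, depending only on the sampling law, such that the following hold for (14).*

1. *For every $\mu\in\,]0,2[$ and every $\eta\in\,]0,2c_0\mu]$, the sequence $(\mathsf Ew^{[i]})_{i\in\mathbb N}$ is unbounded for some initial state.*
2. *For every $\mu\in\,]0,\mu_0]$, there is $\eta\in[c_0\mu,2c_0\mu]$ for which the algorithm diverges almost surely.*

*Proof.* Constants may depend on the sampling law, but not on $\mu$ or $\eta$. Let $M_\eta$ be the iteration matrix.

*Step 1: the mean iteration.* We look for an eigenvector of $\mathsf EM_\eta$ with eigenvalue $1+\mu\xi$, where $\xi$ is small. The primal updates require
$$t_b=\frac{p_b}{\xi+p_b}\bar w_b,\qquad w_b=\frac{p_b}{\mu\xi+p_b}\bar w_b.$$
By (2), an active loss $\ell$ then reads $r_{\ell,b}\bar w_b$ on average, where
$$r_{\ell,b}=1-\frac{\mu\xi\lambda_{\ell,b}p_b}{\mu\xi+p_b}.$$
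Set $\tilde A_{\ell,b}=A_{\ell,b}r_{\ell,b}$ and $X_{\ell,b}=\tilde A_{\ell,b}\bar w_b$, with $X_{\ell,b}=0$ for $b>2$. The dual update requires
$$\xi s_\ell=q_\ell\big((1+\eta^2)^{-1}P(s_\ell+2X_\ell)-s_\ell-X_\ell\big).$$
This holds if $s_{\ell,b}=\nu_\ell-q_\ell X_{\ell,b}/(\xi+q_\ell)$ and $k_\ell\nu_\ell=\sum_bX_{\ell,b}$, where
$$k_\ell=B\,\frac{(\xi+\eta^2(\xi+q_\ell))(\xi+q_\ell)}{q_\ell(2\xi+q_\ell)}.$$
Finally, (1) becomes $m_b\bar w_b+\sum_\ell A_{\ell,b}\nu_\ell=0$, where
$$m_b=\frac\xi{\xi+p_b}+\sum_{\ell\le2}A_{\ell,b}^2\Big(1-\frac{q_\ell r_{\ell,b}}{\xi+q_\ell}\Big).$$

These four equations in $(\bar w,\nu)$ have determinant
$$\det A\,\det\tilde A+\sum_{\ell,b\le2}k_{3-\ell}\,m_{3-b}\,A_{\ell,b}\tilde A_{\ell,b}+m_1m_2k_1k_2.$$
Put $\xi=\eta y$. Then $\det A=\eta$ and $\det\tilde A=\eta(1-\mu\Omega y)+O(\eta^2)$. Uniformly for bounded $y$ and $\mu\in[0,2]$, the determinant equals
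$$\eta^2\big(1-\mu\Omega y+K_\mu y^2+O(\eta)\big),\tag{15}$$
where
$$K_\mu=B\Big(\frac1{q_1}+\frac1{q_2}\Big)\sum_{b\le2}\Big(\frac1{p_b}+\sum_{\ell\le2}\Big(\frac1{q_\ell}+\mu\lambda_{\ell,b}\Big)\Big).$$
The number $K_\mu$ is bounded above and away from zero. By the argument principle on a fixed large circle, (15) has two zeros $y_1,y_2$ inside that circle, and
$$y_1+y_2=\frac{\mu\Omega}{K_\mu}+O(\eta).\tag{16}$$
If $0<\eta\le2c_0\mu$ and $c_0$ is small, one zero has a positive real part. It yields an eigenvalue of modulus greater than one. The eigenvector has $w\ne0$, since $\bar w=0$ would imply $A^\top\nu=0$ and thus $\nu=0$. Starting from its real or imaginary part proves the first assertion.

*Step 2: the limit $\eta=0$.* From now on, $\mu$ is small. We use the coordinates $z=(t,s)$ and $e=w-\bar w$. The iteration has the form
$$\Delta z=\mu\,\mathcal E(-S_\eta z+G_\eta e),\qquad e_b^+=(1-\varepsilon_b)e_b-\bar w_b(\Delta z).$$
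Here $\mathcal E$ is the diagonal activation matrix, $S_\eta=\mathrm{Id}-T$, and $G_\eta$ is a bounded random matrix. All entries are holomorphic near $\eta=0$, and
$$M_\eta=M_0+\mu\eta M'+O(\mu|\eta|^2),\qquad M'=O(1).\tag{17}$$

At $\eta=0$, the equation $S_0z=0$ means that $A\bar w=0$ and that each $\bar v_\ell$ is a constant vector with value $\nu_\ell$, where $A^\top\nu=0$. Hence $\mathcal K=\ker S_0$ has dimension two. Equip the $z$-space with the inner product having weights $1/p_b$ and $1/q_\ell$. Write $z=a+x$, with $a\in\mathcal K$ and $x\perp\mathcal K$, and let $u=(x,e)$. Then
$$M_0(a,u)=(a+Ru,\,Fu),\qquad\|R\|=O(\mu),\qquad\|(F-\mathrm{Id})u\|=O(\mu\|x\|+\|e\|).$$

The expected weighted inner product of $x$ and $\mathcal ES_0x$ is the unweighted inner product of $x$ and $S_0x$. Since $S_0$ is firmly nonexpansive and injective on $\mathcal K^\perp$, this is at least a positive constant times $\|x\|^2$. In addition, $\mathsf E\sum_b(1-\varepsilon_b)e_b^2\le(1-p_{\min})\|e\|^2$. The remaining terms of $\mathsf E\|Fu\|^2$ are $O(\mu\|x\|\|e\|+\mu\|e\|^2+\mu^2\|x\|^2)$. Thus, for some $c_1>0$ and all small $\mu$,
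$$\mathsf E\|Fu\|^2\le\|u\|^2-c_1(\mu\|x\|^2+\|e\|^2).$$

In particular, $\|\mathsf EF\|\le1-c_1\mu/2$, so $Q=(\mathsf ER)(\mathrm{Id}-\mathsf EF)^{-1}$ is $O(1)$. Under $M_0$, the increment of $a+Qu$ has mean zero and squared norm $O(\mu\|x\|^2+\|e\|^2)$. Replace the coordinate $a$ by a small fixed multiple of $a+Qu$. This change of variables and its inverse are bounded uniformly in $\mu$, so (17) is preserved. In the new coordinates, for some $c_2>0$,
$$\mathsf EM_0=\operatorname{diag}(\mathrm{Id}_2,\mathsf EF),\qquad\mathsf E[M_0^*M_0]=\operatorname{diag}(\mathrm{Id}_2,\Gamma),\qquad\Gamma\preceq(1-c_2\mu)\mathrm{Id}.\tag{18}$$

Let $Y$ be the upper left $2\times2$ block of $\mathsf EM'$. For fixed $\mu$, the two eigenvalues of $\mathsf EM_\eta$ that tend to $1$ have sum $2+\mu\eta\operatorname{tr}Y+o(\eta)$. For small $\mu$, the quadratic in (15) has distinct roots, so these eigenvalues are $1+\mu\eta y_1$ and $1+\mu\eta y_2$. Comparing with (16), we get
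$$\operatorname{tr}Y=\mu\Omega/K_\mu.\tag{19}$$

*Step 3: growth of areas.* Let $\eta$ be complex and small. By (17) and (18), the upper left block of $\mathsf E[M_\eta^*M_\eta]$ is
$$\mathrm{Id}_2+\mu(\eta Y+\bar\eta Y^\top)+O(\mu|\eta|^2).$$
The other blocks differ from those in (18) by $O(\mu|\eta|)$. Young's inequality absorbs the off-diagonal blocks into the gap $c_2\mu$, at a cost $O(\mu|\eta|^2)$ in the upper left block. The product of the two largest eigenvalues of $\mathsf E[M_\eta^*M_\eta]$ is therefore at most $\exp(2\psi(\eta))$, where
$$\psi(\eta)=\mu\operatorname{tr}Y\operatorname{Re}\eta+C\mu|\eta|^2.$$

The function $\sqrt{\det}$ is concave on positive semidefinite $2\times2$ matrices. Applying Jensen's inequality to Gram matrices gives
$$\mathsf E\|M_\eta z_1\wedge M_\eta z_2\|\le e^{\psi(\eta)}\|z_1\wedge z_2\|\qquad\text{for all }z_1,z_2.$$
Iterating and summing over pairs of basis vectors, we obtain
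$$\Lambda_2(\eta):=\lim_{n\to\infty}n^{-1}\mathsf E\log\|{\wedge^2}\Pi_n\|\le\psi(\eta).$$

We now turn this upper bound into a lower bound. Every realization of $M_0$ fixes $\mathcal K$ pointwise, so $\Lambda_2(0)\ge0$. Along powers of two, the limit defining $\Lambda_2$ is a decreasing limit of subharmonic functions. Hence
$$U(\eta)=\Lambda_2(\eta)-\mu\operatorname{tr}Y\operatorname{Re}\eta$$
is subharmonic, with $U(0)\ge0$ and $U(\eta)\le C\mu|\eta|^2$.

Apply the two-constant theorem [16, Section 4.3] to the disc of radius $3r$ slit along $[r,2r]$. It gives
$$0\le U(0)\le\omega_0\max_{[r,2r]}U+9C\mu r^2,$$
where $\omega_0>0$ is the harmonic measure of the slit seen from $0$. By scale invariance, $\omega_0$ is an absolute constant. In view of (19), some $\eta\in[r,2r]$ thus satisfies
$$\Lambda_2(\eta)\ge\mu r\Big(\frac{\mu\Omega}{K_\mu}-\frac{9Cr}{\omega_0}\Big).$$
This is positive for $r=c_0\mu$ with $c_0$ small. Since $\Lambda_1\ge\Lambda_2/2$, Lemma 1 concludes the proof. ∎

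**Remark 2.** Proposition 1 uses the fact that proximity operators are gradients, and monotonicity alone would not give stability. Take $B=L=1$, $A=1$, and an age $\lambda>0$. On $\mathbb C$, replace $\partial f$ and $\nabla h$ by the multiplications by $m=\mathrm j(\eta-1)$ and $m'=\mathrm j$, which are maximally monotone. The computation of Step 1 gives
$$2=\frac{p(1-m)}{p+\xi(1+m)}+\frac{q(1-m')}{q+\xi(1+m')}\Big(1-\frac{\mu\xi\lambda p}{\mu\xi+p}\Big).$$
This equation has a root
$$\xi=\frac{-\mathrm j\eta}{2/p+2/q+\mu\lambda(1-\mathrm j)}+O(\eta^2),$$
whose real part is positive for small $\eta>0$. So, for every $\mu\in\,]0,2[$, the mean iteration is unstable on some monotone inclusion, although the ages are additive.

### 3.2 A rarely refreshed block

We now show that the factor $\theta$ in (3) is needed for every sampling law.

**Proposition 3.** *For every sampling law and every $\mu$ with $14/\theta\le\mu<1$, there is a finite-dimensional convex quadratic instance on which the algorithm diverges almost surely.*

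*Proof.* Choose $b$ and $\ell$ with $p:=p_b=p_{\min}$ and $q:=q_\ell=q_{\max}$, so that $\theta=q/p$. Abbreviate $\varepsilon=\varepsilon_b$, $\varepsilon'=\varepsilon_{B+\ell}$, and $\chi=\chi_{\ell,b}$. We will let $\eta\downarrow0$, and constants may depend on everything but $\eta$.

*Step 1: the instance.* Let $\mathcal H_b=\mathbb R$, $\mathcal G_\ell=\mathbb R^2$, and
$$f_b(w)=\frac{w^2}2,\qquad h_\ell(x_1,x_2)=\frac{\beta x_2^2}2,\qquad A_{\ell,b}=\alpha\begin{pmatrix}\sqrt{1-B\eta^2}\\\sqrt B\,\eta\end{pmatrix},$$
where $\alpha,\beta>0$ are defined by
$$\frac{\alpha^2}{1+\alpha^2}=\frac{B\beta}{1+B\beta}=k:=1-\eta^3.$$
Then $\operatorname{prox}_{\varphi_\ell}=k\,\mathbf n\mathbf n^\top$, with $\mathbf n=B^{-1/2}((0,1),\dots,(0,1))$. Moreover, $\mathbf A_\ell w=\alpha w_b\mathbf a$ for a unit vector $\mathbf a$ with $\langle\mathbf a\mid\mathbf n\rangle=\eta$.

An active primal step multiplies $t_b$ by $1-\mu/2$. We take $t_b=0$, so that $\alpha\bar w_b=-k\langle\mathbf a\mid s_\ell\rangle$. Set
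$$X=\alpha w_b,\qquad e=\alpha(w_b-\bar w_b),\qquad\nu=\langle\mathbf n\mid s_\ell\rangle.$$
The dual step is
$$\Delta s_\ell=\mu\varepsilon'\big((k\mathbf n\mathbf n^\top-\mathrm{Id})s_\ell+(X-\chi e)(2k\mathbf n\mathbf n^\top-\mathrm{Id})\mathbf a\big).$$
Take inner products with $\mathbf n$ and $\mathbf a$. Up to terms $\varepsilon'O(\eta^3\|(X,\nu,e)\|)$, we find
$$\begin{aligned}X^+&=X-\varepsilon e,\\\nu^+&=\nu+\mu\varepsilon'\eta(X-\chi e),\\e^+&=me+\mu\varepsilon'\big(\eta\nu+2\eta^2(X-\chi e)\big),\end{aligned}\tag{20}$$
where $m=1-\varepsilon-\mu\varepsilon'(1-\chi)$. If $\varepsilon=\varepsilon'=0$, nothing moves. Otherwise $m\in\{1-\mu,0,-\mu\}$, so $|m|\le\max\{\mu,1-\mu\}<1$.

Start from $e=0$ and $(X,\nu)\ne0$, and put $r=\|(X,\nu)\|$. For small $\eta$, induction on (20) gives $e=O(\eta r)$ and $r^+=(1+O(\eta))r$, uniformly over all times and sample paths. Define $\zeta^{[0]}=0$ and $\zeta^+=m\zeta+\mu\varepsilon'$. This process stays in $[0,1]$ and does not depend on $\eta$. The same induction, applied to $e-\eta\zeta\nu$, gives
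$$e=\eta\zeta\nu+O(\eta^2r).\tag{21}$$

*Step 2: a randomly perturbed rotation.* Let $\sigma=\mathsf E[\varepsilon'(1-\chi)]\ge q-p$, and set
$$g=\frac p{p+\mu\sigma}\le\frac1{\mu\theta},\qquad a=\mu qg,\qquad a'=a-\mu(q-\sigma)\ge-p.$$
Since $\mathsf Em=1-p-\mu\sigma$, we have $\mathsf E\zeta^{[i]}\to a/p$. With $Y=X-ge$, equations (20) and (21) give
$$\mathsf DY=-a\eta\nu-2a\eta^2Y+O(\eta^3r),\qquad\mathsf D\nu=\mu q\eta Y+a'\eta^2\zeta\nu+O(\eta^3r).$$
Pathwise, they give
$$\Delta Y=-a\eta\,U\nu+O(\eta^2r),\qquad\Delta\nu=\mu q\eta\,WY+O(\eta^2r),$$
where $U=(\varepsilon\zeta+g\Delta\zeta)/a$ and $W=\varepsilon'/q$.

Write $Z=\sqrt{\mu q}\,Y+\mathrm j\sqrt a\,\nu=|Z|e^{\mathrm j\phi}$ and $\omega=\eta\sqrt{\mu qa}$. The modulus $|Z|$ is comparable to $r$, and
$$\frac{\mathsf DZ}Z=\mathrm j\omega+\eta^2e^{-\mathrm j\phi}(-2a\cos\phi+\mathrm ja'\zeta\sin\phi)+O(\eta^3),\tag{22}$$
$$\frac{\Delta Z}Z=\frac{\mathrm j\omega}2\big(W+U+(W-U)e^{-2\mathrm j\phi}\big)+O(\eta^2).\tag{23}$$
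Using $\log|1+x|=\operatorname{Re}(x-x^2/2)+O(|x|^3)$, we obtain
$$\mathsf D\log|Z|=\eta^2\Big(-a+\frac{a'\zeta}2+\frac{\mu qa}8\mathsf E_i(U+W)^2+\sum_{n\in\{\pm2,\pm4\}}F_n(\zeta)e^{\mathrm jn\phi}\Big)+O(\eta^3),\tag{24}$$
where the $F_n$ are polynomials that do not depend on $\eta$.

*Step 3: averaging.* Fix $n\in\{\pm2,\pm4\}$. By (22) and (23),
$$\mathsf De^{\mathrm jn\phi}=\mathrm jn\omega e^{\mathrm jn\phi}+O(\eta^2).$$
Telescoping shows that the Cesàro means of $\mathsf Ee^{\mathrm jn\phi^{[i]}}$ are asymptotically $O(\eta)$.

Now fix an integer $d$. Replacing $\phi^{[i]}$ by $\phi^{[i-d]}$ costs $O(d\eta)$. Restarting $\zeta$ from zero at time $i-d$ costs $O((\mathsf E|m|)^d)$ in expectation, and $\mathsf E|m|<1$. After both replacements, the factors $F_n(\zeta)$ and $e^{\mathrm jn\phi}$ are independent. Taking $d=\lceil\eta^{-1/2}\rceil$, we see that the expectation of the sum over $n$ in (24) has asymptotic Cesàro means $o(1)$ as $\eta\downarrow0$.

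It remains to bound the noise term. When $\varepsilon=1$, we have $aU=(1-g)\zeta+g\zeta^+\ge(1-g)\zeta$. Since $W\ge0$, this implies
$$\mathsf E[\varepsilon(U+W)]\ge(1-g)\,p\,\mathsf E\zeta^{[i]}/a\longrightarrow1-g.$$
By the Cauchy-Schwarz inequality, $\liminf_i\mathsf E(U+W)^2\ge(1-g)^2/p$. Averaging (24) therefore yields
$$\Lambda_1\ge\liminf_{i\to\infty}\frac{\mathsf E\log|Z^{[i]}|}i\ge a\eta^2\Big(\frac{\mu\theta}8\Big(1-\frac1{\mu\theta}\Big)^2-\frac32-o(1)\Big).$$
For $\mu\theta\ge14$, the bracket is at least $1/112-o(1)$. Lemma 1 thus applies for small $\eta$. ∎

### 3.3 Proof of Theorem 1

Both lower bounds on $\mu^*$ follow from Proposition 1. Indeed, condition (3) does not involve $\kappa$ when $\delta=0$, and $1+\delta\sqrt\kappa\le3\sqrt\kappa$ in general.

If $\theta>14$, Proposition 3 gives $\mu^*(+\infty)\le14/\theta$. If $\theta\le14$, then $\mu^*(+\infty)\le2\le28/\theta$.

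Suppose finally that $\delta>0$. For large $\kappa$, apply the second assertion of Proposition 2 with $\mu=1/(c_0\sqrt\kappa)$. The resulting instance has $B\beta_\ell=\eta^{-2}\le\kappa$, so $\mu^*(\kappa)\le1/(c_0\sqrt\kappa)$. In particular, $\mu^*(+\infty)=0$. The remaining values of $\kappa$ are covered by enlarging the constant, since $\mu^*\le2$. ∎

## 4 Conclusion

We have characterized when random Douglas-Rachford splitting with stored primal blocks, i.i.d. sampling, and constant relaxation keeps a convergence interval independent of the problem data. This happens exactly when the mean ages are additive, and the length of the interval is then of order $\min\{1,p_{\min}/q_{\max}\}$. For every other sampling law, the threshold is of order $\kappa^{-1/2}$. The best constants remain open. Our divergent examples are quadratic, and they do not bear on the logistic regression experiments reported in [1].

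## References

[1] L. M. Briceño-Arias, G. Chierchia, E. Chouzenoux, and J.-C. Pesquet, "A random block-coordinate Douglas-Rachford splitting method with low computational complexity for binary logistic regression," arXiv:1712.09131, version of December 2017.

[2] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, 2015.

[3] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[4] Z. Peng, Y. Xu, M. Yan, and W. Yin, "ARock: an algorithmic framework for asynchronous parallel coordinate updates," *SIAM J. Sci. Comput.*, vol. 38, 2016.

[5] T. Sun, R. Hannah, and W. Yin, "Asynchronous coordinate descent under more realistic assumptions," in *Advances in Neural Information Processing Systems*, 2017.

[6] T.-H. Chang, M. Hong, W.-C. Liao, and X. Wang, "Asynchronous distributed ADMM for large-scale optimization, Part I," *IEEE Trans. Signal Process.*, vol. 64, 2016.

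[7] P. Latafat and P. Patrinos, "Primal-dual algorithms for multi-agent structured optimization over message-passing architectures with bounded communication delays," *Optim. Methods Softw.*, vol. 37, 2022.

[8] P. L. Combettes and J. Eckstein, "Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions," *Math. Program.*, vol. 168, 2018.

[9] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Math. Program.*, vol. 155, 2016.

[10] Y. T. Chow, T. Wu, and W. Yin, "Cyclic coordinate-update algorithms for fixed-point problems: analysis and applications," *SIAM J. Sci. Comput.*, vol. 39, 2017.

[11] P. Patrinos, L. Stella, and A. Bemporad, "Douglas-Rachford splitting: complexity estimates and accelerated variants," in *IEEE Conf. Decision and Control*, 2014.

[12] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, 1983.

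[13] L. Pastur and A. Figotin, *Spectra of Random and Almost-Periodic Operators*. Springer, 1992.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[15] H. Furstenberg and H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, vol. 31, 1960.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
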